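\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\DD{\mathbb{D}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\C{{\mathcal{C}}}
\def\T{{\mathcal{T}}}
\def\I{{\mathcal{I}}}
\def\fh{\mathfrak{h}}
\def\fd{\mathfrak{d}}
\def\fs{\mathfrak{s}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{\bf Series-Parallel Ranks and a Converse of the Eckart-Young Theorem for Semialgebraic Tensor Ranks}
\author{Claude}
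\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which tensor ranks have an Eckart-Young theorem in the Frobenius norm. The tensors are real, of size $n_1\times\cdots\times n_d\times p$, with $d$ and $p$ fixed. The ranks are defined for all $n_1,\ldots,n_d$, are subadditive and semialgebraic, and do not increase under linear maps on the first $d$ modes. If such a rank is unbounded in every tube direction, then it has an Eckart-Young theorem if and only if it is series-parallel. This means that an orthogonal transform of the tubes splits the tensor into real, complex and quaternion matrices, whose ranks are combined, each once, by maxima, sums and rounded division. Without the unboundedness, this description remains necessary up to an additive error $2p$. As consequences, we characterize the tubal rank and the T-singular values, and show that unbounded ranks of this kind which are basis-free in all modes have an Eckart-Young theorem only if they come from a single unfolding.
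\end{abstract}

\section{Introduction}

Suppose that a data tensor $\A$ is to be compressed, and that a tensor rank $\rho$ has been chosen to measure the cost. One would like a single expansion $\A=\A_1+\A_2+\cdots$ into rank-one terms such that
\begin{equation}\label{e1.1}
\|\A-(\A_1+\cdots+\A_k)\|_F=\min_{\rho(\B)\le k}\|\A-\B\|_F\quad\mbox{for every }k.
\end{equation}
For matrices, this is the Eckart-Young theorem. Whenever (\ref{e1.1}) holds, the numbers $\|\A_k\|_F$ can serve as singular values.

Qi and Yu \cite{QY21} needed such a theorem to analyze a sketching algorithm. They chose the tubal rank, and defined T-singular values for it, since the theorem of Kilmer and Martin \cite{KM11} was the only one available to them for third order tensors. Their choice raises three questions.

1. Which tensor ranks satisfy (\ref{e1.1})?

2. Can such a rank treat all modes alike, as the CP and Tucker ranks do?

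3. Are the tubal rank and the T-singular values forced by (\ref{e1.1})?

We consider tensors of size $n_1\times\cdots\times n_d\times p$, and ranks defined for all $n_1,\ldots,n_d$. We ask that the rank be subadditive, that its rank-one tensors form a semialgebraic set, and that it not increase when one of the first $d$ modes is multiplied by a matrix. The last operation is exactly how the sketches in \cite{QY21} are formed. No product, transform or factorization is assumed, and the set of rank-one tensors may be singular and have many components.

Ranks satisfying (\ref{e1.1}) can be built in three steps.

1. Apply an orthogonal transform to the tubes, and arrange the result in matrices $\bar A^{(1)},\ldots,\bar A^{(s)}$ over $\R$, $\CC$ or $\HH$.

2. Compute the ranks $r_1,\ldots,r_s$ of these matrices.

3. Combine the ranks, using each once, by the operations
$$\max\{x,y\},\qquad x+y,\qquad \lceil x/c\rceil\quad(c=1,2,\ldots).$$

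We call the result a series-parallel rank. The tubal rank is $\max\{r_1,\ldots,r_s\}$. Another example is $\max\{\lceil r_1/2\rceil,r_2+r_3\}$.

Our main result, Theorem \ref{main}, says that there are no others among the ranks that are unbounded in every tube direction. For a general rank satisfying (\ref{e1.1}), the bounded directions split off orthogonally, and change the value of the rank by at most $2p$. We do not classify this bounded contribution. The proof uses very little of (\ref{e1.1}). If the rank-one tensors form a closed set and generate the rank, then it is enough that subtracting a best rank-one approximation lowers the rank of each tensor of rank two. Within our class of ranks, it follows that the answer to Question 2 is no for unbounded ranks in every order at least three. The answer to Question 3 is yes, up to the choice of the transform, under two normalizations taken from the matrix case.

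Section 2 contains the definitions and two quoted results. Section 3 proves (\ref{e1.1}) for series-parallel ranks. For the converse, we recover the matrices $\bar A^{(\alpha)}$ from the curvature of the set of rank-one tensors in Section 4, and the formula in Section 5. The main theorem is proved in Section 6. Consequences and examples are in Section 7.

\subsection{Related Works}

{\bf Tubal Eckart-Young Theorems} The theorem of \cite{KM11} was extended to multiples of unitary transforms in \cite{KHAN21}. Mor \cite{Mo26} determined the invertible transforms for which truncating the tubal SVD is optimal, and also treated the sum of the ranks of the transformed slices. Avron and Mor \cite{AM25} derived transform-based products from ring axioms on the tubes. Hoyos and Kileel \cite{HK26} studied SVDs over $*$-algebras, and determined the inner products for which their truncations are optimal. These are the closest works to ours. Each starts from a product of tubes. We start from a rank function, and the algebra is part of the conclusion.

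{\bf Negative Results for the CP Rank} Best approximations need not exist \cite{DL08}, subtracting a best rank-one approximation may raise the rank \cite{SC10}, and optimally truncatable decompositions generically fail to exist \cite{VNVM14}. Critical approximations, and the special tensors for which deflation works, are studied in \cite{DOT18, HT23, RHST24}. These works fix the rank and vary the tensor.

{\bf Geometry} Projections from tangent spaces are a main tool in Zak's work on secant varieties \cite{Za93}. In Section 4 we form a quartic expression in shape operators and average it. This device is adapted from the holonomy theorems of Simons \cite{Si62} and Olmos \cite{Ol90}. Its link with Jordan structures goes back to the theory of prolongations \cite{KN64}. Passing to a much larger format and restricting back is a standard method for bounded-rank tensors, see \cite{BDE19}.

{\bf Series-Parallel Structures} Duffin \cite{Du65} characterized series-parallel networks by the directions of their currents. Greedy coloring is optimal on all induced subgraphs exactly for graphs without an induced path on four vertices \cite{CS79}. Section 5 proves a related statement for integer vectors. It uses Gurvich's theorem on read-once functions \cite{Gu77, KLNSW93}.

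\subsection{Notations}

Fix $d\ge2$ and $p\ge1$, and write $[d]=\{1,\ldots,d\}$. Let $V_n=(\R^n)^{\otimes d}\otimes\R^p$, with the Frobenius inner product. Padding with zeros gives $V_n\subset V_{n+1}$, and $V=\bigcup_nV_n$ contains the tensors of all sizes $n_1\times\cdots\times n_d\times p$. The orthogonal projection onto $V_n$ is $\Pi_n$. The vectors $\A(i_1,\ldots,i_d,:)\in\R^p$ are the tubes of $\A$. Thus $d=2$ is the setting of \cite{QY21}, and $p=1$ gives tensors of order $d$ with no distinguished mode.

For a tuple of matrices $g=(g_1,\ldots,g_d)$, the tensor $g\cdot\A$ is obtained by multiplying mode $j$ by $g_j$ for each $j$. We put $\I_k=\sum_{i=1}^ke_i^{\otimes d}$. A star denotes an adjoint. The set $\N$ contains $0$. Inequalities between vectors are entrywise, and $u^+$, $u^-$ are the positive and negative parts of $u=u^+-u^-$.

\section{Tensor Ranks and Block Transforms}

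\begin{definition}\label{drank}
(Rank) A {\bf rank} is a function $\rho:V\to\N$ such that

(R1) $\rho(\A)=0$ if and only if $\A=0$, and $\rho(\A+\B)\le\rho(\A)+\rho(\B)$;

(R2) $\rho(g\cdot\A)\le\rho(\A)$ for all $g$;

(R3) $\{\A\in V_n:\rho(\A)\le1\}$ is semialgebraic for every $n$.

A vector $w\in\R^p$ is a {\bf bounded direction} if $\rho$ is bounded on the tensors $\T\otimes w$, where $\T$ has order $d$ and arbitrary size. The rank is {\bf nondegenerate} if $0$ is its only bounded direction.
\end{definition}

Every matrix is a multiple of a submatrix of an orthogonal matrix. So (R2) only says that $\rho$ is unchanged by nonzero scalars and by orthogonal changes of basis in the first $d$ modes, and does not increase when slices in these modes are deleted. The bounded directions form a subspace. We write
$$X_k=\{\A:\rho(\A)\le k\},\qquad X=X_1,\qquad X^{(n)}=X\cap V_n.$$
A best rank-$k$ approximation of $\A$ is a nearest point of $X_k$. If $\A\in V_n$, then it lies in $V_n$, by (R2).

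\begin{definition}
(Eckart-Young Property) A rank has the {\bf Eckart-Young property} if every $\A$ is a sum of tensors $\A_1,\A_2,\ldots\in X$, finitely many of them nonzero, that satisfy (\ref{e1.1}).

A rank passes the {\bf rank-two test} if each $X^{(n)}$ is closed, each tensor of rank $k$ is a sum of $k$ tensors of rank one, and each $\A$ of rank two has a best rank-one approximation $\B$ with $\rho(\A-\B)=1$.
\end{definition}

The Eckart-Young property implies the rank-two test. Indeed, the existence of nearest points makes $X^{(n)}$ closed, and (\ref{e1.1}) with $k=\rho(\A)$ gives $\A=\A_1+\cdots+\A_k$.

\begin{definition}
(Block Transform) A {\bf block transform} consists of a bijective linear isometry
$$\varphi=(\varphi_1,\ldots,\varphi_s):\R^p\to\bigoplus_{\alpha=1}^s\DD_\alpha^{a_\alpha\times b_\alpha},\qquad\DD_\alpha\in\{\R,\CC,\HH\},$$
and of subsets $S_1,\ldots,S_s$ of $[d]$. It is {\bf proper} if no $S_\alpha$ is $\emptyset$ or $[d]$. For $\A\in V_n$, let $\bar A^{(\alpha)}$ be the matrix over $\DD_\alpha$ which has the $a_\alpha\times b_\alpha$ submatrix $\varphi_\alpha(\A(i_1,\ldots,i_d,:))$ in block row $(i_j)_{j\in S_\alpha}$ and block column $(i_j)_{j\notin S_\alpha}$. We call $\bar A^{(1)},\ldots,\bar A^{(s)}$ the {\bf blocks} of $\A$, and put
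$$r(\A)=(\rank\bar A^{(1)},\ldots,\rank\bar A^{(s)})\in\N^s.$$
\end{definition}

The map from $\A$ to its blocks is an isometry onto a direct sum of full matrix spaces. The vector $r(\A)$ does not depend on $n$.

\begin{definition}
(Series-Parallel Rank) A {\bf series-parallel formula} is a function $F:\N^s\to\N$ built from the variables $u_1,\ldots,u_s$, each used exactly once, by the operations $\max\{x,y\}$, $x+y$ and $\lceil x/c\rceil$ with positive integers $c$. A {\bf series-parallel rank} is a function $F(r(\A))$, where $r$ comes from a proper block transform.
\end{definition}

We quote two results. The first is the structure theory of positive real Jordan triple systems. See \cite[\S11]{Lo77} for the classification, and \cite{Be00, Sa80} for the Lie algebras.

\begin{lemma}\label{jordan}
Let $U$ be a finite-dimensional real vector space. Let $D:U\times U\to{\rm End}(U)$ be bilinear, with $D(x,y)z=D(z,y)x$ and
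\begin{equation}\label{ejordan}
[D(a,b),D(x,y)]=D(D(a,b)x,y)-D(x,D(b,a)y).
\end{equation}
Suppose that the form $\tr D(x,y)$ is symmetric and positive definite. Let $\fd$ be the span of the operators $D(x,y)$.

(a) If $h,h'\in{\rm End}(U)$ satisfy $[h,D(x,y)]=D(hx,y)-D(x,h'y)$, and also this identity with $h,h'$ exchanged, then $h\in\fd$.

(b) There are decompositions $U=\bigoplus U_\alpha$ and $\fd=\bigoplus\fd_\alpha$, where $\fd_\alpha$ is spanned by the $D(x,y)$ with $x,y\in U_\alpha$, such that $\fd_\alpha U_\alpha=U_\alpha$ and $\fd_\alpha$ kills the other summands. Each summand is isomorphic to one of the following.

1. $U_\alpha=\DD^{k\times l}$ with $\DD\in\{\R,\CC,\HH\}$. Here $\fd_\alpha$ consists of all maps $z\mapsto Lz+zR$, and $\tr D(x,y)$ is a positive multiple of ${\rm Re}\tr(xy^*)$.

2. $U_\alpha$ is the space of symmetric or of skew-symmetric matrices over $\R$ or $\CC$, of Hermitian matrices over $\CC$ or $\HH$, or of skew-Hermitian matrices over $\HH$. Here $\fd_\alpha$ consists of the maps $z\mapsto Lz+zL^\top$ or $z\mapsto Lz+zL^*$, accordingly.

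3. A spin factor. Here $[\fd_\alpha,\fd_\alpha]$ preserves a nondegenerate symmetric bilinear form on $U_\alpha$.

4. An exceptional system, of dimension at most $54$.
\end{lemma}

\begin{lemma}\cite{Gu77, KLNSW93}\label{gurvich}
Let $s\ge2$. Consider a family of pairwise incomparable sets with union $[s]$, called paths. Call the minimal sets meeting every path cuts. Suppose that each path meets each cut in exactly one element. Then the paths and cuts are those of the root of a tree of the following kind. Its leaves are $1,\ldots,s$, and a leaf $i$ has $\{i\}$ as its only path and only cut. Each inner node has at least two children, and the inner nodes are alternately series and parallel. The paths of a series node are the unions of one path from each child, and its cuts are the cuts of its children. For a parallel node, the roles of paths and cuts are exchanged.
\end{lemma}

\section{Singular Values for Series-Parallel Ranks}

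\begin{theorem}\label{suff}
A series-parallel rank is a nondegenerate rank with the Eckart-Young property. The terms $\A_k$ can be chosen mutually orthogonal, with nonincreasing norms.
\end{theorem}
{\bf Proof} A series-parallel formula is monotone and subadditive, vanishes only at $0$, and is unbounded in each variable. Passing from $\A$ to $g\cdot\A$ multiplies each block on the left and on the right. This gives (R1) and (R2), and (R3) is clear. If $\varphi_\alpha(w)\ne0$, then block $\alpha$ of $\I_k\otimes w$ has rank at least $k$, since the transform is proper. So the rank is nondegenerate.

We construct the expansion by induction on the formula. A subformula is regarded as a rank function on the orthogonal sum of the blocks that it involves. For one variable, use the matrix SVD over $\DD_\alpha$.

For $\lceil\rho/c\rceil$, add the terms for $\rho$ in consecutive groups of $c$. This works because $\lceil\rho/c\rceil\le k$ means $\rho\le ck$.

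For $\max\{\rho',\rho''\}$, put $\A_k=\A'_k+\A''_k$. The two subformulas involve different blocks, so the minimization in (\ref{e1.1}) separates.

For $\rho'+\rho''$, merge the two lists in order of nonincreasing norm. The least squared error at rank $k$ is
$$\|\A\|_F^2-\max_{i+j=k}\Big(\sum_{l\le i}\|\A'_l\|_F^2+\sum_{l\le j}\|\A''_l\|_F^2\Big),$$
and the first $k$ merged terms attain it.
\qed

\begin{definition}
(Singular Values) The $k$th {\bf singular value} of $\A$ for a series-parallel rank is $\sigma_k(\A)=\|\A_k\|_F$, with $\A_k$ as in Theorem \ref{suff}.
\end{definition}

By orthogonality, the tail energy $\sum_{i>k}\sigma_i(\A)^2$ is the squared distance from $\A$ to $X_k$. Hence the singular values do not depend on the expansion, and exactly $\rho(\A)$ of them are nonzero.

\section{Recovering the Blocks}

In this section, $\rho$ is a rank that passes the rank-two test. Applying $\Pi_N$, we see that a tensor of rank $k$ in $V_N$ is a sum of $k$ elements of $X^{(N)}$.

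\subsection{Projecting Along Tangent Spaces}

Call $\B\in X^{(N)}$ {\bf regular} if $X^{(N)}$ is a smooth submanifold of $V_N$ near $\B$. By (R3) and stratification \cite{BCR98}, the regular points are dense in $X^{(N)}$. Let $T_\B$ be the tangent space, and let $P_\B$ be the orthogonal projection of $V_N$ onto $T_\B^\perp$. If $g$ is invertible, then $g\cdot\B$ is regular, with tangent space $g\cdot T_\B$.

\begin{proposition}\label{tangent}
The set $X_2\cap V_N$ is closed. If $\B\in X^{(N)}$ is regular, then $T_\B\subset X_2$ and $P_\B X^{(N)}\subset X^{(N)}$.
\end{proposition}
{\bf Proof} By the test, each $\A\in X_2\cap V_N$ is a sum of two elements of the closed set $X^{(N)}$, one of which has norm at most $\|\A\|_F$. Closedness follows by compactness. A tangent vector is a limit of multiples of differences of points of $X^{(N)}$, so it lies in $X_2$.

Let $\C\in X^{(N)}$. For small $t$, the tensor $\B+t\C\in X_2$ has a unique nearest point in $X^{(N)}$, and this point is $\B+t(I-P_\B)\C+o(t)$. By the test, the residual $tP_\B\C+o(t)$ lies in $X^{(N)}$. Divide by $t$ and let $t\to0$.
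\qed

For the rest of the section, we also assume that $\rho$ is nondegenerate.

\begin{proposition}\label{dense}
There is an integer $m$ such that
\begin{equation}\label{em}
\rho\Big(\sum_{i=1}^me_i^{\otimes d}\otimes w_i\Big)\ge3\quad\mbox{for all nonzero }w_1,\ldots,w_m\in\R^p.
\end{equation}
If $N=mn$, then the regular points $\B$ with $T_\B\cap V_n=0$ are dense in $X^{(N)}$.
\end{proposition}
{\bf Proof} Suppose that (\ref{em}) fails for every $m$. By (R2), we may take the $w_i$ to be unit vectors. For fixed $k$ and large $m$, some $k$ of them are as close together as we wish. Delete the other slices and pass to a limit. This shows that the compact set of unit vectors $w$ with $\I_k\otimes w\in X_2$ is nonempty. These sets decrease with $k$, so they have a common point $w$. Every $\T\otimes w$ has the form $g\cdot(\I_k\otimes w)$. Thus $w$ is a bounded direction, a contradiction.

Let $\B$ be regular, and place $m$ copies of $V_n$ along the diagonal of $V_N$. If $T_\B$ met each of them nontrivially, it would contain a block diagonal tensor with $m$ nonzero parts. Choose a nonzero tube in each part, and keep only the slices through these tubes. The result lies in $X_2$, contrary to (\ref{em}). Hence $g\cdot T_\B\cap V_n=0$ for some invertible $g$. This condition on $g$ is Zariski open, so it holds for tuples arbitrarily near the identity.
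\qed

\subsection{A Jordan Triple Product}

Let $Z_n$ be the Zariski closure of $X^{(n)}$ in $V_n$. Let $\Gamma$ be the real algebraic group of all $\gamma\in GL(V_n)$ with $\gamma Z_n=\gamma^*Z_n=Z_n$, and let $\fh$ be its Lie algebra. Then $\fh$ is closed under adjoints, and contains the action of $\fs=\mathfrak{sl}_n(\R)^d$. If $\gamma$ is invertible and both $\gamma$ and $\gamma^*$ map $X^{(n)}$ into itself, then $\gamma\in\Gamma$. Indeed, $\gamma Z_n\subset Z_n$ forces equality, since the chain of varieties $\gamma^kZ_n$ stabilizes. We also use the standard fact that a positive definite element of a real algebraic group has its logarithm in the Lie algebra.

\begin{proposition}\label{triple}
The space $V_n$ carries a map $D$ satisfying the hypotheses of Lemma \ref{jordan}, with $\fd=\fh$ and $D(x,y)^*=D(y,x)$. The operator $Q$ defined by $\langle Qx,y\rangle=\tr D(x,y)$ commutes with $\fh$.
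\end{proposition}
{\bf Proof} Let $N=mn$. Call $\B\in X^{(N)}$ admissible if it is regular and $T_\B\cap V_n=0$. To a quadrilinear form $q$ on $V_n$ we associate operators $D_q(x,y)$ and $Q_q$ by
$$\langle D_q(x,y)z,u\rangle=q(x,y,z,u),\qquad\langle Q_qx,y\rangle=\tr D_q(x,y).$$
Let $\mathcal Q$ be the space of forms that are symmetric in $x,z$, symmetric in $y,u$, and have $D_q(x,y)\in\fh$ for all $x,y$. The isometric involution $(\theta q)(x,y,z,u)=q(y,x,u,z)$ preserves $\mathcal Q$, since $D_{\theta q}(x,y)=D_q(y,x)^*$.

{\it Step 1. Each admissible point gives an element of $\mathcal Q$.} Let $\B$ be admissible and $P=P_\B$. The operator $G_\B=\Pi_nP|_{V_n}$ is positive definite. It maps $X^{(n)}$ into itself by Proposition \ref{tangent} and (R2). So $G_\B\in\Gamma$ and $\log G_\B\in\fh$. The map $J=PG_\B^{-1/2}$ is an isometry of $V_n$ into $T_\B^\perp$.

For $v\in T_\B$, let $\dot P_v$ be the derivative of $\B\mapsto P_\B$ in the direction $v$. Differentiating $P^2=P$ gives $\dot P_v=\dot P_vP+P\dot P_v$ and $P\dot P_vP=0$. Take smooth curves $\B(t)$ and $\B'(t')$ in $X^{(N)}$ through $\B$, with velocities $v$ and $v'$. By Proposition \ref{tangent},
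$$\gamma(t,t')=J^*P_{\B(t)}P_{\B'(t')}J=G_\B^{-1/2}\big(\Pi_nPP_{\B(t)}P_{\B'(t')}P\big)G_\B^{-1/2}$$
belongs to $\Gamma$ for small $t,t'$. At the origin, $\gamma$ is the identity and its first derivatives vanish. Its mixed second derivative is therefore that of $\log\gamma$, and so
\begin{equation}\label{esecond}
J^*\dot P_v\dot P_{v'}J\in\fh.
\end{equation}

For $x\in V_n$, define $H_x:T_\B\to T_\B$ by $H_xv=-\dot P_vJx$. This is the shape operator of the normal vector $Jx$, so it is symmetric. The operator (\ref{esecond}) has the bilinear form $(z,u)\mapsto\langle H_zv',H_uv\rangle$. By linearity, for every $Y\in{\rm End}(T_\B)$, the operator with bilinear form $\tr(YH_zH_u)$ lies in $\fh$. Put
$$q_\B(x,y,z,u)=\tr(H_xH_yH_zH_u).$$
This trace is unchanged by cyclic shifts and by reversal. Hence $q_\B\in\mathcal Q$ and $\theta q_\B=q_\B$. For an orthonormal basis $(f_i)$ of $V_n$,
$$\langle Q_{q_\B}x,x\rangle=\sum_i\|H_xH_{f_i}\|_F^2.$$
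So $Q_{q_\B}$ is symmetric and positive semidefinite. A vector $x$ in its kernel has $H_x^2=0$, and thus $H_x=0$. This says that $G_\B^{-1/2}x$ belongs to
$$K_\B=\{x\in V_n:\dot P_vPx=0\mbox{ for all }v\in T_\B\}.$$

{\it Step 2. The spaces $K_\B$ have zero intersection.} Suppose that $x$ lies in all of them, and let $\B$ be admissible. For $0<t\le1$, let $g_t$ act by ${\rm diag}(tI_n,I_{N-n})$ in each of the first $d$ modes. It preserves $V_n$, so $\B_t=g_t\cdot\B$ is admissible. Write $P_t=P_{\B_t}$. Since $x\in K_{\B_t}$,
$$\frac{d}{dt}\langle x,P_tx\rangle=2\langle x,\dot P_tP_tx\rangle=0.$$
Since $G_\B$ is invertible, there is $y\in T_\B^\perp$ with $\Pi_ny=x$. The vector $t^dg_t^{-1}\cdot y$ is orthogonal to $T_{\B_t}$, and tends to $x$ as $t\to0$. So the constant $\langle x,P_tx\rangle$ equals $\|x\|_F^2$, and $x\perp T_\B$. As $X$ is a cone, $\B\in T_\B$, so $x\perp\B$. The admissible points are dense in $X^{(N)}$, which spans $V_N$. Hence $x=0$.

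{\it Step 3. Averaging.} Choose finitely many admissible points with $\bigcap K_\B=0$, and let $q$ be the sum of their forms $q_\B$. Let $h\in\fh$ act on forms by
\begin{align*}
(h\cdot q)(x,y,z,u)={}&-q(hx,y,z,u)+q(x,h^*y,z,u)\\
&-q(x,y,hz,u)+q(x,y,z,h^*u).
\end{align*}
Then
$$D_{h\cdot q}(x,y)=[h,D_q(x,y)]-D_q(hx,y)+D_q(x,h^*y),\qquad Q_{h\cdot q}=[h,Q_q].$$
So $\fh$ preserves $\mathcal Q$. The actions of $h$ and $h^*$ are adjoint to each other. Hence $\mathcal Q$ is the orthogonal sum of the span of $\fh\cdot\mathcal Q$ and the space $\mathcal Q_0$ of forms killed by $\fh$. Let $q_0$ be the projection of $q$ onto $\mathcal Q_0$, and put $D=D_{q_0}$ and $Q=Q_{q_0}$.

Since $\theta(h\cdot q)=-h^*\cdot\theta q$ for every form, $\theta$ preserves $\mathcal Q_0$. Thus $\theta q_0=q_0$, which means $D(x,y)^*=D(y,x)$. Also,
\begin{equation}\label{einv}
[h,D(x,y)]=D(hx,y)-D(x,h^*y)\qquad(h\in\fh).
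\end{equation}
Taking $h=D(a,b)$ gives (\ref{ejordan}).

The operator $Q$ is symmetric and commutes with $\fh$. So does its spectral projection $E$ for the eigenvalues $\le0$. As $Q_q-Q$ is a sum of commutators with elements of $\fh$, we get $\tr(EQ_q)=\tr(EQ)\le0$. Hence the range of $E$ lies in the kernel of each chosen $Q_{q_\B}$. This range is invariant under $G_\B^{-1/2}$, because $\log G_\B\in\fh$. So it lies in each chosen $K_\B$, and $E=0$. Thus $Q$ is positive definite. Finally, (\ref{einv}) and Lemma \ref{jordan}(a) give $\fh=\fd$.
\qed

\subsection{Identifying the Summands}

\begin{proposition}\label{blocks}
For each $n\ge8$, there are a block transform and a finite set $M\subset\N^s$ of pairwise incomparable vectors, each of the form $r(\A)$ with $\A\in V_n$, such that
$$Z_n=\bigcup_{r\in M}\{\A\in V_n:r(\A)\le r\}.$$
\end{proposition}
{\bf Proof} Apply Lemma \ref{jordan}(b) to Proposition \ref{triple}. Each $\fd_\alpha$ is closed under adjoints, so the summands $U_\alpha$ are orthogonal. They are invariant under $\fs\subset[\fd,\fd]$. Since $(\R^n)^{\otimes d}$ is absolutely irreducible, $U_\alpha=(\R^n)^{\otimes d}\otimes W_\alpha$ for an orthogonal decomposition $\R^p=\bigoplus W_\alpha$. Let $\omega$ be the highest weight of the standard representation of $\mathfrak{sl}_n$. The only highest weight of the complexification of $U_\alpha$ is $(\omega,\ldots,\omega)$.

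Type 4 is excluded because $n^d>54$. Type 3 is excluded because a multiple of the standard representation is not self-dual.

In type 2, the first factor $\mathfrak{sl}_n(\R)$ acts through the matrices $L$. These define a nontrivial complex representation $E$. The complexification of $U_\alpha$ contains ${\rm Sym}^2E$ or $\Lambda^2E$. For complex Hermitian matrices, this uses $\bar E\cong E$, which holds for $\mathfrak{sl}_n(\R)$. Let $\lambda\ne0$ be a highest weight of $E$. Then $2\lambda$ is a highest weight of ${\rm Sym}^2E$, and $2\lambda-\beta$ is a highest weight of $\Lambda^2E$ for some simple root $\beta$. For $n\ge4$, both $\omega$ and $\omega+\beta$ have an odd coordinate in the basis of fundamental weights. So neither $2\lambda$ nor $2\lambda-\beta$ equals $\omega$, and type 2 is excluded.

Thus $U_\alpha\cong\DD^{k\times l}$. Here $\fd_\alpha$ acts irreducibly, so $Q$ is scalar on $U_\alpha$. After rescaling, the isomorphism is an isometry. The algebra $\fs$ acts through the matrices $L$ on the columns $\DD^k$, and through the matrices $R$ on the rows $\DD^l$. Both actions respect adjoints. The complexification of $U_\alpha$ contains the tensor product of the two associated complex representations. Hence any highest weights $\lambda$ of the first and $\mu$ of the second satisfy $\lambda+\mu=(\omega,\ldots,\omega)$.

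A fundamental weight is not a sum of two nonzero dominant weights. So there is one set $S\subset[d]$ such that every such $\lambda$ is $\omega$ on $S$ and $0$ elsewhere, and every such $\mu$ is the reverse. Therefore, for some $a$ and $b$,
$$\DD^k\cong\Big(\bigotimes_{j\in S}\R^n\Big)\otimes\DD^a,\qquad\DD^l\cong\Big(\bigotimes_{j\notin S}\R^n\Big)\otimes\DD^b,$$
by isometries compatible with $\fs$ and $\DD$. We obtain an $\fs$-equivariant isometry of $(\R^n)^{\otimes d}\otimes W_\alpha$ onto $(\R^n)^{\otimes d}\otimes\DD^{a\times b}$. By Schur's lemma, it is $I\otimes\varphi_\alpha$. This defines the block transform.

Since $\fh=\fd$ and $Z_n$ is Zariski closed, $Z_n$ is invariant under multiplication of any one block, on either side, by invertible matrices. The orbits of these operations are the level sets of $r$, and their closures are the sets $\{r(\A)\le r\}$. Let $M$ consist of the maximal vectors in $r(Z_n)$.
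\qed

\subsection{The Rank-One Tensors}

We now remove the Zariski closure and the dependence on $n$.

\begin{proposition}\label{rankone}
There are a proper block transform and a finite set $M\subset\N^s$ of pairwise incomparable vectors such that $\rho(\A)=F_M(r(\A))$ for all $\A\in V$, where
\begin{equation}\label{eFM}
F_M(u)=\min\{k:u\le r^1+\cdots+r^k\mbox{ for some }r^1,\ldots,r^k\in M\}.
\end{equation}
\end{proposition}
{\bf Proof} Take the block transform and the set $M$ of Proposition \ref{blocks} for $V_N$, where $N\ge\max\{8,m\}$. Let $r\in M$. The set $\{r(\A)\le r\}$ is an irreducible component of $Z_N$. So the semialgebraic set $X^{(N)}$ contains a nonempty open part of the manifold $\{r(\A)=r\}$. Factor the blocks as $\bar A^{(\alpha)}=L_\alpha R_\alpha$, with inner dimension $r_\alpha$. Then there is a nonempty open set $\Omega$ of tuples $(L_\alpha,R_\alpha)_\alpha$ whose tensors lie in $X$.

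We first bound $r$. Fix a point of $\Omega$, vary only $R_\alpha$, subtract and rescale. This shows that $X_2$ contains every tensor whose only nonzero block is $L_\alpha R$, with $R$ arbitrary. At most $pm^d$ rows of $L_\alpha$ belong to $V_m$. If $r_\alpha\ge pm^d$, we may choose the point so that these rows are independent. Applying $\Pi_m$, we find $\I_m\otimes w\in X_2$ for some $w\ne0$, contrary to (\ref{em}). Hence $r_\alpha<pm^d$.

Next, the transform is proper. Suppose that $S_\alpha=\emptyset$. Since $X^{(N)}$ spans $V_N$, we can take $r\in M$ with $r_\alpha\ge1$, and $L_\alpha$ with a nonzero column $c\in\DD_\alpha^{a_\alpha}$. Let $w$ be the tube whose only nonzero component is $\varphi_\alpha(w)=ce_1^\top$. The tensors with block $L_\alpha R$ include $\I_m\otimes w$, again contrary to (\ref{em}). The case $S_\alpha=[d]$ is symmetric.

Now fix $n$, and a point $(L^0_\alpha,R^0_\alpha)_\alpha$ of $\Omega$. Split the columns of the $L^0_\alpha$ and the rows of the $R^0_\alpha$ into their real components. We get at most $C=2p^2m^d$ real tensors, each on a nonempty set of modes. Suppose that $N\ge n+Cn^{d-1}$. Then there are surjections $g_1,\ldots,g_d:\R^N\to\R^n$ that annihilate all these tensors. To see this, choose the $g_j$ in order. Once $g_1,\ldots,g_{j-1}$ have been applied, the tensors whose last mode is $j$ consist of at most $Cn^{d-1}$ vectors of $\R^N$, and $g_j$ can be chosen to kill them.

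For arbitrary $L_\alpha,R_\alpha$ and small $t$, the tensor with blocks $(L^0_\alpha+tL_\alpha)(R^0_\alpha+tR_\alpha)$ lies in $X$. Its image under $g$ has the blocks $t^2(g\cdot L_\alpha)(g\cdot R_\alpha)$, and these new factors are arbitrary. Hence, for $N$ large in terms of $n$,
\begin{equation}\label{eX}
X^{(n)}=\bigcup_{r\in M}\{\A\in V_n:r(\A)\le r\}.
\end{equation}
The inclusion from left to right holds because $X^{(n)}\subset Z_N$.

The data $s,\DD_\alpha,a_\alpha,b_\alpha,S_\alpha,M$ range over a finite set independent of $N$. Choose a sequence $N\to\infty$ along which they are constant and the isometries $\varphi$ converge. Both $X^{(n)}$ and the sets of matrices of bounded rank are closed. So (\ref{eX}) holds for the limiting transform and every $n$.

A sum of $k$ elements of $X$ has $F_M(r(\A))\le k$. Conversely, if $r(\A)\le r^1+\cdots+r^k$, we can distribute the rank-one terms of the blocks of $\A$ among $k$ elements of $X$.
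\qed

\section{Recovering the Formula}

We keep the assumptions of Proposition \ref{rankone}, and write $F=F_M$. Since the transform is proper, every $u\in\N^s$ has the form $r(\A)$. Thus $F$ is finite, monotone and subadditive, and vanishes only at $0$. Call $v\in\N^s$ {\bf light} if $F(v)\le1$. The maximal light vectors are the elements of $M$.

\begin{proposition}\label{greedy}
Let $0\ne u\in\N^s$, and let $v$ be maximal among the light vectors below $u$. Then $F(u-v)=F(u)-1$.
\end{proposition}
{\bf Proof} By subadditivity, it suffices to prove $F(u-v)\le F(u)-1$. This is clear if $F(u)=1$.

Let $F(u)=2$, and take $\epsilon>0$ with $\epsilon^2\sum_\alpha u_\alpha<1$. Choose $\A$ whose block $\alpha$ has $v_\alpha$ singular values equal to $1$, has $u_\alpha-v_\alpha$ equal to $\epsilon$, and has no other nonzero ones. For $r\in M$, a best approximation with block ranks at most $r$ reduces the squared norm by
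$$\sum_\alpha\Big(\min\{r_\alpha,v_\alpha\}+\epsilon^2(\min\{r_\alpha,u_\alpha\}-v_\alpha)^+\Big).$$
This is less than $\sum v_\alpha$ unless $r\ge v$. If $r\ge v$, then $\min\{r,u\}=v$ by maximality, and the approximation keeps exactly the singular values equal to $1$. So the best rank-one approximation is unique, and its residual has block ranks $u-v$. The rank-two test gives $F(u-v)=1$.

In general, let $k=F(u)$. Write $u=u^1+\cdots+u^k$ with light $u^i$, and $v=v^1+\cdots+v^k$ with $0\le v^i\le u^i$. For $i=2,\ldots,k$ in turn, choose a maximal light $y$ with
$$v^1+\cdots+v^i\le y\le u^1+u^i,$$
and replace $u^1,u^i$ by $y,\ u^1+u^i-y$. Both vectors are light, by the cases above. At the end $v\le u^1\le u$. So $u^1=v$, and $u-v$ is a sum of $k-1$ light vectors.
\qed

\begin{definition}
(Exchange Lattice) An {\bf exchange lattice} is a subgroup $\Lambda\subset\Z^s$, with a homomorphism $\deg:\Lambda\to\Z$, such that

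(E1) $\Lambda$ contains a vector with all entries positive, and its nonzero nonnegative vectors have positive degree;

(E2) for each $g\in\Lambda$ with $\deg g\ge1$, there is $h\in\Lambda$ with $0\le h\le g^+$ and $\deg h=1$.

For $u\in\N^s$, put $F_\Lambda(u)=\min\{\deg x:x\in\Lambda,\ x\ge u\}$.
\end{definition}

In (E2) we have $(g-h)^+=g^+-h$. So by repeating it, we can also find $h\in\Lambda$ with $0\le h\le g^+$ and $\deg h=\deg g$.

\begin{proposition}\label{lattice}
The group $\Lambda$ generated by $M$ is an exchange lattice, with $\deg=1$ on $M$, and $F=F_\Lambda$.
\end{proposition}
{\bf Proof} Let $M_k$ be the set of sums of $k$ elements of $M$. Proposition \ref{greedy} gives $F(r+u)=1+F(u)$ for $r\in M$. Hence $F(y+u)=k+F(u)$ for $y\in M_k$. In particular, the sets $M_k$ are disjoint, and the degree is well defined.

Let $x\in\Lambda$ be nonnegative. Then $x+y\in M_l$ for some $y\in M_k$, and so $F(x)=l-k=\deg x$. This gives (E1), the positive vector being the sum of the elements of $M$. Moreover, $x\le x'$ for some $x'\in M_{\deg x}$, and $x=x'$ by (E1). So the nonnegative vectors of degree $k$ form $M_k$, and $F=F_\Lambda$.

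For (E2), we show that if $g\in\Lambda$ has degree $k\ge0$, then $h\le g^+$ for some $h\in M_k$. First suppose that $g^-\le r$ with $r\in M$. Put $u=g+r\in M_{k+1}$, and take a maximal light $v$ with $\min\{r,u\}\le v\le u$. By Proposition \ref{greedy}, there are $r'\in M$ and $h\in M_k$ with $v\le r'$ and $u-v\le h$. The vector $r'+h-u$ is nonnegative and has degree $0$, so it vanishes. Thus $h=u-v\le(u-r)^+=g^+$.

If $F(g^-)\ge2$, choose $r\in M$ with $F((g+r)^-)<F(g^-)$. By induction, there is $u\in M_{k+1}$ with $u\le(g+r)^+$. The first case, applied to $u-r$, gives $h\in M_k$ with $h\le(u-r)^+\le g^+$.
\qed

The next proposition finds two coordinates that can be merged.

\begin{proposition}\label{twins}
Let $\Lambda\subset\Z^s$ be an exchange lattice with $s\ge2$, on which each coordinate takes all integer values. Then there are $i\ne j$ such that either $x_i=x_j$ for all $x\in\Lambda$, or $e_j-e_i$ belongs to $\Lambda$ and has degree $0$.
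\end{proposition}
{\bf Proof} Let $\Lambda_1$ be the set of nonnegative vectors of degree one. Define the paths as the minimal supports of vectors in $\Lambda_1$, and the cuts as in Lemma \ref{gurvich}. By (E2), the support of $g^+$ contains a path whenever $\deg g>0$.

Every index $i$ is on a path. Indeed, take a nonnegative $x\in\Lambda$ with $x_i>0$ and with minimal support. This support contains a path, the support of some $y\in\Lambda_1$. If $y_i=0$, a suitable integer combination of $x$ and $y$ contradicts the minimality. Every index $i$ is also in a cut. For if $P$ is a path through $i$, then the complement of $P\setminus\{i\}$ meets all paths, and a cut inside it must contain $i$.

Let $C$ be a cut. If $g\in\Lambda$ vanishes on $C$, then $\deg g=0$, by (E2) applied to $\pm g$. Hence $\deg x=\sum_{i\in C}c_ix_i$ for some rationals $c_i$. By the minimality of $C$, for each $i\in C$ there is $y\in\Lambda_1$ whose support meets $C$ only in $i$. So $c_i=1/y_i>0$. Suppose that $x\in\Lambda_1$ has as its support a path $P$ containing $i$ and another element of $C$. Then $g=y_ix-x_iy$ has degree $y_i(1-c_ix_i)>0$, while $g^+$ is supported in $P\setminus\{i\}$. This is impossible. Thus each path meets each cut exactly once, and Lemma \ref{gurvich} applies.

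It follows that $c_ix_i=1$ whenever the support of $x\in\Lambda_1$ is a path through $i$. So $c_i$ does not depend on the cut. Multiply coordinate $i$ by $c_i$, for every $i$. In the new coordinates:

\smallskip
(i) coordinate $i$ takes the values $c_i\Z$;

(ii) the sum of the entries over any cut is the degree;

(iii) the indicator vector of each path is in $\Lambda_1$.
\smallskip

In the tree, choose an inner node whose children are all leaves, and let $K$ be the set of these leaves. If it is a series node, take distinct $i,j\in K$. Replacing $i$ by $j$ in a cut gives a cut. By (ii), $x_i=x_j$ on $\Lambda$. Then $c_i=c_j$ by (i), so the first alternative holds in the original coordinates.

Suppose that it is a parallel node. A path meets $K$ in at most one element, and this element can be replaced by any other element of $K$. By (iii), $e_j-e_i\in\Lambda$ for all $i,j\in K$, with degree $0$. A cut that meets $K$ contains $K$. Also, each index outside $K$ lies in a cut disjoint from $K$. Indeed, if there is such an index, then our node has a series parent, and in any cut containing $K$ we may replace $K$ by a cut of another child of that parent.

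For $x\in\Lambda$ and $j\in K$, let $x^{(j)}$ agree with $x$ outside $K$, have entry $\sum_{l\in K}x_l$ at $j$, and vanish on the rest of $K$. We claim that $x^{(j)}\in\Lambda$. By (E1) and (E2), $\Lambda_1$ generates $\Lambda$, so we may assume $x\in\Lambda_1$. The entries of $x$ are then at most $1$, by (ii). Apply (E2) to $x+\sum_{l\in K}(e_j-e_l)$. We get $h\in\Lambda_1$ which vanishes on $K\setminus\{j\}$ and has $h\le x$ outside $K$. By (ii) for the cuts disjoint from $K$, we have $h=x$ outside $K$. By (ii) for a cut containing $K$, we have $h=x^{(j)}$. This proves the claim.

Choose $i\in K$ with $c=c_i$ smallest. Take $x\in\Lambda$ with $x_i=-c$, and subtract $x^{(l)}$ for some $l\in K\setminus\{i\}$. The result is supported on $K$ and has entry $-c$ at $i$. Add large multiples of the indicators of paths through the other elements of $K$. We obtain $g\in\Lambda$ of positive degree, with $g_i=-c$ and all other entries nonnegative. Choose $h\in\Lambda$ with $0\le h\le g^+$ and $\deg h=\deg g$. Then $z=g-h$ has degree $0$, has $z_i=-c$, and is nonnegative elsewhere. By (ii), $z$ vanishes outside $K$, and
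$$\sum_{l\in K\setminus\{i\}}z_l=c.$$
A nonzero term of this sum is at least $c_l\ge c$. Hence $z=c(e_j-e_i)$ for some $j$ with $c_j=c$. In the original coordinates, this is the second alternative.
\qed

\begin{theorem}\label{formula}
For every exchange lattice $\Lambda$, the function $F_\Lambda$ is a series-parallel formula.
\end{theorem}
{\bf Proof} We use induction on $s$. Suppose that coordinate $i$ takes the values $t_i\Z$, with $t_i\ge1$. Dividing each coordinate by its $t_i$ gives an exchange lattice $\tilde\Lambda$, and
$$F_\Lambda(u)=F_{\tilde\Lambda}(\lceil u_1/t_1\rceil,\ldots,\lceil u_s/t_s\rceil).$$
So we may assume that all $t_i=1$. If $s=1$, then (E1) and (E2) give $\deg x=x$, and $F_\Lambda(u)=u$. If $s\ge2$, apply Proposition \ref{twins}, say with $i=1$ and $j=2$.

If $x_1=x_2$ on $\Lambda$, then deleting the second coordinate gives an exchange lattice $\Lambda'$, and
$$F_\Lambda(u)=F_{\Lambda'}(\max\{u_1,u_2\},u_3,\ldots,u_s).$$

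Otherwise, let $\Lambda'$ be the image of $\Lambda$ under $x\mapsto(x_1+x_2,x_3,\ldots,x_s)$. As $e_2-e_1\in\Lambda$ has degree $0$, the degree passes to $\Lambda'$, and $\Lambda$ is the full preimage of $\Lambda'$ in $\Z^s$. Lifting vectors with $x_2=0$ shows that $\Lambda'$ is an exchange lattice. Finally,
$$F_\Lambda(u)=F_{\Lambda'}(u_1+u_2,u_3,\ldots,u_s).$$
\qed

\section{A Converse of the Eckart-Young Theorem}

It remains to split off the bounded directions.

\begin{proposition}\label{bounded}
Suppose that a rank $\rho$ passes the rank-two test and has a nonzero bounded direction. Then there is a subspace $W\ne0$ of $\R^p$ such that every tensor with tubes in $W$ has rank at most two, and projecting the tubes orthogonally onto $W^\perp$ never increases $\rho$.
\end{proposition}
{\bf Proof} Suppose that $w\ne0$ and $\rho(\T\otimes w)\le C$ for all $\T$. Then $\dim X^{(N)}\ge N^d/C$ for every $N$. Take a regular point $\B$ with $\dim T_\B\ge N^d/C$. In the Grassmannian, consider the closure of the set of subspaces $g\cdot T_\B$ with $g$ invertible. By Proposition \ref{tangent}, every subspace $K$ in this closure lies in $X_2$, and the projection onto $K^\perp$ maps $X^{(N)}$ into itself.

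A connected Lie group of real triangular matrices has a fixed point in every nonempty compact invariant subset of a Grassmannian \cite{Vi61}. So we may take $K$ invariant under all tuples of upper triangular matrices with positive diagonals. Invariance under the diagonal ones gives
$$K=\bigoplus_{i\in[N]^d}e_{i_1}\otimes\cdots\otimes e_{i_d}\otimes W_i,$$
and invariance under the others gives $W_i\subset W_{i'}$ for $i'\le i$. If $W_{(t,\ldots,t)}=0$, then $\dim K\le pdtN^{d-1}$, so $t\ge N/(pdC)$.

Given $n$, take $N>p^2dCn$. The spaces $W_{(t,\ldots,t)}$, $1\le t\le pn$, are nonzero and decreasing. So they equal one space $W^{(n)}$ for all $t$ in an interval of $n$ integers. Then $W_i=W^{(n)}$ whenever all entries of $i$ lie in this interval. By (R2), we may shift the interval to $[n]$. Thus the tensors in $V_n$ with tubes in $W^{(n)}$ lie in $X_2$, and projecting the tubes onto $(W^{(n)})^\perp$ maps $X^{(n)}$ into itself.

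Let $W$ be a limit point of the spaces $W^{(n)}$. By closedness, $W$ has both properties for every $n$. A linear map that preserves $X$ does not increase $\rho$, since a tensor of rank $k$ is a sum of $k$ elements of $X$.
\qed

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $d\ge2$ and $p\ge1$, and let $\rho$ be a rank in the sense of Definition \ref{drank}.

(i) If $\rho$ is nondegenerate, then the following are equivalent:

\quad(a) $\rho$ has the Eckart-Young property;

\quad(b) $\rho$ passes the rank-two test;

\quad(c) $\rho$ is a series-parallel rank.

(ii) In general, let $W_0$ be the space of bounded directions, and let $\pi$ project the tubes orthogonally onto $W_0^\perp$. If $\rho$ satisfies (a) or (b), then
$$\rho(\pi\A)\le\rho(\A)\le\rho(\pi\A)+2\dim W_0\qquad\mbox{for all }\A\in V.$$
If moreover $W_0\ne\R^p$, then $\rho$ is a series-parallel rank on the tensors with tubes in $W_0^\perp$.
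\end{theorem}
{\bf Proof} (i) We saw in Section 2 that (a) implies (b). Propositions \ref{rankone} and \ref{lattice} and Theorem \ref{formula} show that (b) implies (c). Theorem \ref{suff} shows that (c) implies (a).

(ii) If $W_0\ne0$, take $W$ from Proposition \ref{bounded}. Projecting the tubes onto $W^\perp$ does not increase the rank, and lowers it by at most two. Consequently, a tensor with tubes in $W^\perp$ has a shortest decomposition with tubes in $W^\perp$, and its best approximations have tubes in $W^\perp$. So the restriction of $\rho$ to these tensors passes the rank-two test. Repeat until no nonzero bounded direction remains. The sum of the removed subspaces lies in $W_0$, and its orthogonal complement meets $W_0$ trivially. Hence this sum is $W_0$, and there were at most $\dim W_0$ steps. Now apply (i).
\qed

\section{Consequences and Examples}

\subsection{Ranks Without a Distinguished Mode}

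Let $p=1$. For $\emptyset\ne S\subsetneq[d]$, let $A_{(S)}$ be the unfolding of $\A$ with row modes $S$.

\begin{corollary}
An unbounded rank on tensors of order $d$ has the Eckart-Young property if and only if it is $\lceil\rank(A_{(S)})/c\rceil$ for some $S$ and some positive integer $c$. If $d\ge3$, then no unbounded rank that is invariant under permutations of the modes passes the rank-two test.
\end{corollary}
{\bf Proof} For $p=1$ there is one block, which is an unfolding up to sign. A composition of rounded divisions is a rounded division. This gives the first claim.

If $d\ge3$, two modes lie on the same side of $S$. Place the identity matrix $I_n$ on these two modes, and $e_1$ on all the others. The unfolding has rank one. After exchanging one of the two modes with a mode on the other side, it has rank $n$. Taking $n>c$ gives the second claim.
\qed

This covers at once the CP rank, the border rank, the largest Tucker rank, the slice rank and the partition rank. For the CP, slice and partition ranks, the first two conditions of the rank-two test hold. So each of them has a tensor of rank two which two steps of greedy deflation do not recover. For these ranks, greedy deflation cannot be optimal even up to a constant factor.

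\subsection{The Tubal Rank and T-Singular Values}

\begin{corollary}
Let $d=2$. Let $\rho$ be a rank such that $\rho(\A)\le\min\{n_1,n_2\}$ on $\R^{n_1\times n_2\times p}$, and $\rho(B\otimes w)=\rank B$ for all matrices $B$ and all $w\ne0$. Then $\rho$ has the Eckart-Young property if and only if there is an isometry of $\R^p$ onto a product of copies of $\R$, $\CC$ and $\HH$ such that $\rho(\A)$ is the largest rank of the transformed frontal slices $\bar A^{(\alpha)}$. In that case,
$$\sigma_k(\A)^2=\sum_\alpha\sigma_k(\bar A^{(\alpha)})^2.$$
\end{corollary}
{\bf Proof} Sufficiency and the formula follow from Theorem \ref{suff} and its proof. For necessity, $\rho$ is nondegenerate, so $\rho=F(r)$ by Theorem \ref{main}. Taking conjugate transposes of blocks, we may assume that every $S_\alpha=\{1\}$. If $w$ corresponds to a matrix unit in block $\alpha$, then $\rho(I_k\otimes w)=k$ gives $F(ke_\alpha)=k$.

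A generic tensor of size $1\times n\times p$, with $n$ large, has block ranks $(a_1,\ldots,a_s)$ and rank one. Hence $a_\alpha=F(a_\alpha e_\alpha)\le1$ and $F(1,\ldots,1)=1$. Similarly $b_\alpha=1$. Monotonicity and subadditivity now give $F(u)=\max_\alpha u_\alpha$.
\qed

For the unitary discrete Fourier transform, each conjugate pair of frequencies gives one copy of $\CC$. The rank is then the tubal rank of \cite{KM11}, and the $\sigma_k(\A)$ are the T-singular values of \cite{QY21}, written in the Fourier domain.

\subsection{Three Examples}

{\bf A mixed rank.} Let $d=2$ and $p=3$. Transform a color image orthogonally into one brightness slice and two color slices, and put
$$\rho=\max\{\lceil r_1/2\rceil,\ r_2+r_3\}.$$
Each term of the optimal expansion carries the next two singular triples of the brightness slice, and the largest remaining triple of the two color slices.

{\bf A formula that fails.} Orthogonal blocks alone are not sufficient. Let $d=2$ and $p=4$, let $r_i$ be the rank of the $i$th frontal slice, and put
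$$\rho=\max\{r_1+r_2,\ r_2+r_3,\ r_3+r_4\}.$$
The single tube $(2,1,1,2)$ has rank two. Its best rank-one approximation is $(2,0,0,2)$, and the residual $(0,1,1,0)$ still has rank two.

{\bf Bounded directions.} Let $p=2$, and let $\Theta\subset\R^2$ be any nonempty finite union of lines through the origin that is invariant under rotation by a right angle. Give rank one to the nonzero tensors $\T\otimes w$ with $w\in\Theta$, and rank two to all other nonzero tensors. A best rank-one approximation projects the tubes onto one of the lines, and the residual lies along the perpendicular line. So this bounded rank has the Eckart-Young property. Thus nondegeneracy cannot be omitted from Theorem \ref{main}(i).

\end{document}
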